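# Metastable states of the Directed Dominating Set problem at large connectivity: survey propagation and the Gardner point

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Replica Symmetry: the partition function; energy barriers; warning propagation inside a state
3. One Step Replica Symmetry Breaking Theory: the survey propagation equation; the cavity derivation; beyond the Gardner point
4. Discussion

**Abstract.** Habibulla used zero temperature survey propagation to compute a complexity curve for the directed minimum dominating set problem on Erdős–Rényi digraphs. This curve is meant to count metastable states. We compare it with the true number of local minima that are protected by an energy barrier higher than $b$, on a digraph with $N$ vertices and fixed arc density $\alpha$. Let $y$ be the Parisi parameter, put $y_G=2\ln\alpha+2\ln\ln\alpha$, and fix $\varepsilon\in(0,1)$. For all sufficiently large $\alpha$ we prove the following. (1) For $\frac32\ln\alpha\le y\le2\ln^2\alpha$, the survey propagation equation has exactly one solution in an explicit class. (2) For $y_G+\varepsilon\le y\le(1-\varepsilon)\ln^2\alpha$, its complexity is the exact exponential growth rate of the number of states, for every $b$ from $1$ to $\alpha^{-4/3}N$. (3) For $\frac32\ln\alpha\le y\le y_G-\varepsilon$, it overcounts the states with $b\ge2$ by an exponential factor.

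**Keywords:** directed dominating set, metastable states, complexity, survey propagation, Gardner energy, Erdős–Rényi digraph.

## 1 Introduction

A vertex set $X$ of a digraph *observes* a vertex $i$ if it contains $i$ or a predecessor of $i$. It is *dominating* if it observes every vertex, and its energy is $|X|$. We study the Erdős–Rényi digraph $D$ on $[N]=\{1,\dots,N\}$ in which each ordered pair is an arc independently with probability $1-e^{-\alpha/N}$. Equivalently, each vertex draws $\mathrm{Po}(\alpha)$ uniform predecessors. The mean connectivity is $2\alpha$. Loops have no effect, and using probability $\alpha/N$ changes the law by $o(1)$ in total variation.

Habibulla, Zhao and Zhou [2] treated the minimum dominating sets of $D$ at the replica symmetric level. Habibulla [1] went on to one step replica symmetry breaking (1RSB), derived the survey propagation (SP) equation, and computed the complexity as a function of the energy. In the theory of Mézard and Parisi [3], this curve is the exponential growth rate of the number of local ground states. They point out that even the right definition of such a state is unclear. Montanari, Parisi and Ricci-Tersenghi [4, 5] predicted that curves of this kind are correct only below a *Gardner energy*, above which changes of a warning proliferate.

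Rigorous work on diluted models has mostly concerned equilibrium. The 1RSB ground state energy is known for independent sets of random regular graphs, by Ding, Sly and Sun [6] for large degree and by Csóka and Harangi [7] for every degree at least 20. Sly, Sun and Zhang [8] counted the solutions of regular NAE-SAT through its clusters. The Mézard–Parisi free energy formula is known for a class of diluted spin glasses [9]. Excited local minima have been counted in the spherical $p$-spin model [10, 11]. We know of no earlier proof that the SP curve of a diluted model counts its excited states, or of where it stops doing so. We answer both questions for directed domination at large $\alpha$.

**States.** A *step* adds or deletes one vertex. Let $b\ge1$. A dominating set $X$ is *$b$-stable* if no smaller dominating set can be reached from it by steps through dominating sets of size at most $|X|+b$. The sets of size $|X|$ that can be reached in this way then form a *state of depth $b$*, with energy $|X|$. The generalized partition function is
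$$\Xi_b(y)=\sum_{\text{states of depth }b}e^{-y\cdot\text{energy}}.$$

**Survey propagation.** Put $\theta=1-e^{-y}$ and $T(w)=e^{-y}(1-w)/(e^{-y}+\theta w)$. Let $\pi$ be a pair of laws on $[0,1]$, for variables $p$ and $q$. With all factors independent, define
$$\Pi=\prod_{j=1}^{\mathrm{Po}(\alpha)}(1-p_j),\qquad u=(1-q)\Pi,\qquad W=\prod_{k=1}^{\mathrm{Po}(\alpha)}(1-u_k),$$
$$\hat p=T\big((1-\Pi)W\big),\qquad \hat q=T(W). \tag{1}$$
The SP equation says that the pair $\hat\pi$ of laws of $\hat p,\hat q$ equals $\pi$. It is the population form of equations (32)–(34) of [1]. Here $u$ is the probability of a first type warning sent to a predecessor, and $1-p$ that of a second type warning sent to a successor. As in (39)–(43) of [1], a solution gives
$$\Phi(y)=\mathbb E\ln\big(e^{-y}+\theta(1-\Pi)W\big)-\alpha\,\mathbb E\ln\big(1-\theta u(1-p)\big), \tag{2}$$
and the energy density and complexity
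$$\mathcal E(y)=\mathbb Ep-\alpha\,\mathbb E\frac{e^{-y}u(1-p)}{1-\theta u(1-p)},\qquad \Sigma(y)=\Phi(y)+y\mathcal E(y).$$

Write $\ell=\ln\alpha$ and $I=[\frac32\ell,\,2\ell^2]$. For $y\in I$ define $\rho$, $\lambda$ and $z$ by
$$z=e^{-\alpha\rho},\qquad\lambda=\alpha z,\qquad\rho=e^{\lambda-y}.$$
Call $\pi$ *admissible* if
$$|\mathbb Ep-\rho|\le\alpha^{-1.02},\qquad\mathbb Ep^2\le\alpha^{-1.02},\qquad\mathbb Eq\le4\rho.$$

Throughout, $o(1)$ and "with high probability" (whp) refer to $N\to\infty$ at fixed $\alpha$. We write $o_\alpha(1)$ for a quantity that vanishes as $\alpha\to\infty$, and $\tilde O$ for a bound up to powers of $\ell$.

**Proposition 1.** *For large $\alpha$ and $y\in I$, the SP equation has exactly one admissible solution. For this solution $\Phi$ is differentiable, $\Phi'=-\mathcal E$, and $\mathcal E=\rho+\tilde O(\alpha^{-5/4})$.*

From now on $\Phi,\mathcal E,\Sigma$ refer to this solution. Let $\mathcal N_b(y,t)$ be the number of states of depth $b$ with energy within $tN$ of $\mathcal E(y)N$. Put $y_G=2\ell+2\ln\ell$.

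**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $\alpha_0$ with the following property. Let $\alpha\ge\alpha_0$, let $y_G+\varepsilon\le y\le(1-\varepsilon)\ell^2$, and let $1\le b=b_N\le\alpha^{-4/3}N$. Then*
$$N^{-1}\ln\Xi_b(y)\to\Phi(y)\quad\text{in probability.}$$
*For every $t>0$, whp $|N^{-1}\ln\mathcal N_b(y,t)-\Sigma(y)|\le2yt$.*

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $\alpha_0$ and $c>0$ with the following property. Let $\alpha\ge\alpha_0$ and $\frac32\ell\le y\le y_G-\varepsilon$. Then whp, for all $b\ge2$ and $t>0$,*
$$N^{-1}\ln\Xi_b(y)\le\Phi(y)-c\lambda^2e^{-y},\qquad N^{-1}\ln\mathcal N_b(y,t)\le\Sigma(y)-c\lambda^2e^{-y}+yt.$$

On $I$ we have $\alpha\rho=\ell-\ln\lambda$ and $\lambda=y-\ell+\ln\ell+o_\alpha(1)$. Hence Theorem 1 covers the energy densities from $(\ell-2\ln\ell+O(\varepsilon))/\alpha$, for small $\varepsilon$, up to $(\ell-\ln\ell+o_\alpha(1))/\alpha$. The two theorems are separated by the parameter $\kappa=\alpha^2\lambda^2e^{-y}$, which satisfies
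$$\kappa\le e^{-\varepsilon}+o_\alpha(1)\ \text{ if }y\ge y_G+\varepsilon,\qquad \kappa\ge e^{\varepsilon}-o_\alpha(1)\ \text{ if }y\le y_G-\varepsilon. \tag{3}$$
Informally, $\kappa$ is the number of new cost-free exchanges that one exchange makes possible. This is the instability mechanism of [4, 5], so we call $y_G$ the Gardner point.

The main device of the proof is to divide the weight of a state by a partition function that is monotone in the arcs. Harris' inequality then controls the interior of a typical state exactly, although the moment method leaves an error of order $N$.

In Section 2 we estimate the ordinary partition function, construct valleys with extensive barriers, and show that their weight accounts for the states of every depth. In Section 3 we solve the SP equation, derive it for the valleys, and prove both theorems. Section 4 lists what remains open.

## 2 Replica Symmetry

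In this section $y$ is in the range of Theorem 1 and $\alpha\ge\alpha_0(\varepsilon)$, so $\lambda\ge\ell$. For later use we allow a fixed set of at most $2N/\ln N$ *exempt* vertices, which a dominating set need not observe. All estimates are uniform in this set. The distance between two sets is the size of their symmetric difference. Put
$$\eta=\alpha^{-1.4},\qquad\sigma=\alpha^{-1.3}.$$

We use Harris' inequality [14]: increasing functions of independent arcs are positively correlated. In particular, tilting a product law by a decreasing function lowers the probability of increasing events and raises that of decreasing events.

### 2.1 The partition function

Let $H(X)$ be $|X|$ plus the number of unobserved non-exempt vertices. Give $X$ the weight $e^{-yH(X)}$, and let $Z$ be the total weight. The sets of size $xN$ have expected total weight $e^{N\psi(x)+o(N)}$, where
$$\psi(x)=-x\ln x-(1-x)\ln(1-x)-yx+(1-x)\ln(1-\theta e^{-\alpha x}).$$
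Let $\psi^*=\max\psi$, and call $X$ *central* if $|x-\rho|\le\alpha^{-1.2}$. The function $\psi$ is concave, $\psi'(\rho)=\tilde O(1/\alpha)$, and $\psi''\le-0.9\alpha\lambda$ on the central range. Hence, for every $y\in I$,
$$\psi(x)\le\psi^*-\lambda\eta/3\quad\text{outside the central range.} \tag{4}$$

The next lemma combines a second moment with concentration, following Frieze [12].

**Lemma 1.** *With probability $1-e^{-\Omega(N)}$, we have $Z\ge e^{N(\psi^*-\alpha^{-1.49})}$, and the pairs of central sets with $|X\cap X'|\ge\sigma N$ have total weight at most $e^{N(2\psi^*-3\eta)}$.*

*Proof.* Take central sets of sizes $xN,x'N$ with intersection $rN$. Each non-exempt vertex outside their union contributes the factor
$$1-\theta e^{-\alpha x}-\theta e^{-\alpha x'}+\theta^2e^{-\alpha(x+x'-r)}$$
to their expected joint weight. The factors of the other vertices split exactly. So the expected joint weight is at most $e^{NJ(r)}$ times the product of the expected weights, where
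$$J(r)=(1+o_\alpha(1))z^2(e^{\alpha r}-1).$$
The fraction of pairs with this intersection is at most $\min\{1,(exx'/r)^{rN}\}$. There are three ranges.

- If $r\le8\rho^2$, then $J(r)=\tilde O(\alpha^{-3})$.
- If $8\rho^2\le r\le r_1:=(1-\varepsilon/4)\rho$, convexity gives $J(r)\le rJ(r_1)/r_1\le r/2$, while $\ln(r/exx')\ge1$.
- If $r\ge r_1$, then $J(r)\le(1-\varepsilon+o_\alpha(1))\ell^2/\alpha$, while $r\ln(r/exx')\ge(1-\varepsilon/4-o_\alpha(1))\ell^2/\alpha$.

In the last two ranges the net exponent is at most $-r/2$. Markov's inequality gives the second assertion.

The Paley–Zygmund inequality at the optimal size gives $\mathbb P(\ln Z\ge N\psi^*-o(N))\ge e^{-N\tilde O(\alpha^{-3})}$. Changing the predecessors of one vertex changes $\ln Z$ by at most $y$. McDiarmid's inequality therefore gives $\mathbb E\ln Z\ge N(\psi^*-\tilde O(\alpha^{-3/2}))$, and then the first assertion. ∎

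### 2.2 Energy barriers

Let $\mathbb P_X$ be the law of $D$ tilted by $e^{-yH(X)}$, a planted law in the sense of [13]. Under it the predecessor sets stay independent, and the arcs leaving $X^c$ keep their original law. For $R\subseteq X$, let $U(R)$ be the set of non-exempt vertices observed by $R$ but not by $X\setminus R$.

Call $X$ *$\tau$-isolated* if
$$H(X')\ge H(X)+\tfrac14|X\triangle X'|\quad\text{whenever }\tau N\le|X\triangle X'|\le10\sigma N.$$

**Lemma 2.** *Let $X$ be central and $\alpha^{-1.45}\le\tau\le\sigma$. With $\mathbb P_X$-probability at least $1-e^{-\tau N}$, the set $X$ is $\tau$-isolated and satisfies:*

$(*)$ *If $R\subseteq X$ and $B\subseteq X^c$ have size at most $\sigma N$, then $B$ observes at most $60\sigma N$ vertices of $U(R)$.*

*Proof.* Let $\tau N/3\le r\le10\sigma N$. There are at most $\alpha^{0.46r}$ sets $R\subseteq X$ of size $r$, and at most $\alpha^{3r}$ sets $B\subseteq X^c$ of size at most $2r$.

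The variable $|U(R)\setminus X|$ is binomial with mean $(1+o_\alpha(1))\lambda r$. It is at most $100r$ with probability at most $\alpha^{-0.8r}$. The number of vertices of $U(R)\setminus X$ with a predecessor in $B$ is binomial with mean at most $r\alpha^{-1/4}$. It exceeds $50r$ with probability at most $\alpha^{-12r}$. Finally, $H(X)-|X|$ is binomial with mean at most $\alpha^{-2}N$.

By a union bound, with probability at least $1-e^{-\tau N}$ none of these deviations occurs and $H(X)-|X|\le\tau N/12$.

Now let $X'=(X\setminus R)\cup B$ be at distance $t\in[\tau N,10\sigma N]$ from $X$, and put $r=|R|$. If $|B|\ge2r$, then $|X'|\ge|X|+t/3$. Otherwise $r>t/3$, and $X'$ leaves at least $48r$ vertices unobserved. In both cases $H(X')\ge H(X)+t/4$. For $(*)$, enlarge $R$ to size $\lceil\sigma N\rceil$, which can only enlarge $U(R)$. ∎

Two $\tau$-isolated sets are at distance less than $\tau N$ or more than $10\sigma N$, since otherwise each would have larger $H$ than the other. So they fall into well separated classes. Call a set *good* if it is central and $\alpha^{-1.35}$-isolated, and call the classes of good sets *valleys*.

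Choose any member of a valley $\mathcal V$ as its centre. Let $E(\mathcal V)$ be the minimum of $H$ within distance $3\sigma N$ of the centre. All minimizers lie within $\alpha^{-1.35}N$ of the centre, so they do not depend on this choice. Adding an unobserved non-exempt vertex does not increase $H$, so some minimizers are dominating. These form the *bottom* of $\mathcal V$, and $A(\mathcal V)$ denotes their union.

Order all sets by size, breaking ties by $\sum_{i\in X}2^i$. Let $X(\mathcal V)$ be the first set in the bottom.

Define the *packing partition function*
$$Y=\max_{\mathcal F}\sum_{X\in\mathcal F}e^{-yH(X)},$$
where $\mathcal F$ runs over families with pairwise distances greater than $\sigma N$. It is increasing in the arcs. Changing or dropping the constraint of one vertex changes $\ln Y$ by at most $y$.

**Lemma 3.** *With probability $1-e^{-\Omega(N)}$, the conclusions of Lemma 1 hold, $Y\ge e^{N(\psi^*-\eta)}$, and the sets that are not good have total weight at most $e^{N(\psi^*-2\eta)}$. Call $D$ regular in this case. For regular $D$ and $1\le b\le\alpha^{-4/3}N$,*
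$$(1-e^{-\eta N})Y\le\sum_{\mathcal V}e^{-yE(\mathcal V)}\le Y,\qquad \sum_{\mathcal V}e^{-yE(\mathcal V)}\le\Xi_b\le\Xi_1. \tag{5}$$

*Proof.* The bound for sets that are not good follows from (4), Lemma 2 and Markov's inequality. In the same way, by Lemma 1, the $\alpha^{-1.45}$-isolated sets carry weight at least $Z/2$. Each of their classes has at most $e^{N\tilde O(\alpha^{-1.45})}$ members. Taking the heaviest member of each class gives the lower bound on $Y$.

The sets $X(\mathcal V)$ form a separated family, and a separated family contains at most one good set from each valley. This proves the first part of (5).

A path from $X(\mathcal V)$ that reaches distance $\sigma N$ from the centre must rise by at least $\sigma N/4>b$. So $X(\mathcal V)$ is the first member of a state of depth $b$. The first member of any state of depth $b$ is also the first member of a state of depth 1. ∎

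For regular $D$, let $\mu$ be the probability measure on valleys proportional to $e^{-yE(\mathcal V)}$.

### 2.3 Warning propagation inside a state

Call the first member of a state of depth 1 a *leader*. Put $\tilde Y=\max\{Y,e^{N(\psi^*-\eta)}\}$ and define a measure on pairs by
$$\nu(D,X)=\mathbb P(D)\,e^{-y|X|}\,\frac{\mathbf 1\{X\text{ is a leader}\}}{\tilde Y(D)}.$$
Its total mass is $M=\mathbb E[\Xi_1/\tilde Y]$, and $M\ge1-o(1)$ by (5). It has two properties.

**(i)** We have $\nu(D,X)\le\mathbb P(D)e^{-yH(X)}e^{-N(\psi^*-\eta)}$. So non-central sets have $\nu$-mass $o(1)$. So does any event whose $\mathbb P_X$-probability is at most $e^{-2\eta N}$ for all central $X$.

**(ii)** Fix $X$. Among the digraphs in which $X$ is dominating, $\mathbf 1\{X\text{ is a leader}\}/\tilde Y$ is decreasing in the arcs. Indeed, deleting arcs only removes dominating sets.

Call the vertices of $U(\{v\})$ *private* to $v\in X$. They play the role of first type warnings sent to $v$. Let $N_j$ be the number of $v\in X$ with at most $j$ private vertices.

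**Lemma 4.** *Outside $\nu$-mass $o(M)$,*
$$N_0=0,\qquad N_1\le\alpha^{-2.1}N,\qquad N_2\le\frac{e^{-\varepsilon/2}N}{2\alpha^2},\qquad N_{60}\le\alpha^{-1.99}N. \tag{6}$$

*Proof.* Call $v\in X$ *thin* if it has fewer than $\alpha-\alpha^{0.95}$ non-exempt successors outside $X$. Call a vertex *low* if its label is at most $\alpha^{-0.15}N$. By (i) we may assume that $X$ is central and that the following hold.

- At most $\alpha^{-2.2}N$ vertices are thin, and at most $\alpha^{-2.2}N$ have no low predecessor. Under $\mathbb P$ these are sums of independent indicators with means at most $e^{-\alpha^{0.85}/2}$, so each bound fails with probability at most $e^{-\alpha^{-1.35}N/4}$. Failure is a decreasing event, so it is no more likely under $\mathbb P_X$.
- The set $X$ has at most $\alpha^{-1.12}N$ low vertices. This fails for a fraction at most $e^{-\alpha^{-1.12}N}$ of the sets of each central size.
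- Only $o(N^2)$ pairs have a common successor. Under $\mathbb P_X$ the in-degrees are independent and dominated by $1+\mathrm{Po}(\alpha)$. With probability $1-e^{-N}$ their sum is at most $3\alpha N$ and their maximum is at most $N/\sqrt{\ln N}$.

Fix $k$ and a $k$-set $R\subseteq X$. Condition on all arcs except those from $X\setminus R$ to the successors of $R$ outside $X$. This determines whether $X$ is dominating. Suppose that the members of $R$ are not thin and have no common successors. Under $\mathbb P$, each of their non-exempt successors outside $X$ is then private independently, with probability at least $e^{-\alpha|X|/N}$.

Having at most $j$ private vertices is an increasing event. By (ii) and Harris' inequality, its conditional $\nu$-probability for all members of $R$ together is at most $\beta_j^k$, where, for $j\le60$,
$$\beta_j=\mathbb P\big(\mathrm{Bin}(\lceil\alpha-\alpha^{0.95}\rceil,e^{-\alpha|X|/N})\le j\big)=(1+o_\alpha(1))\frac{\lambda^je^{-\lambda}}{j!}.$$
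Apply Markov's inequality to the $k$-th power of the count, and let $N\to\infty$ and then $k\to\infty$. Outside mass $o(M)$, at most $(1+1/\alpha)\beta_j|X|$ non-thin vertices have at most $j$ private vertices. Since $\rho e^{-\lambda}=e^{-y}$, this and (3) give the bounds on $N_2$ and $N_{60}$.

The same argument shows that at most $2\beta_1\alpha^{-1.12}N=\tilde O(\alpha^{-2.12})N$ low non-thin vertices have at most one private vertex. Suppose that $v$ is not low and has exactly one private vertex $i$. Then $i$ has no low predecessor, since exchanging $v$ for one would give an earlier set in the same state. This bounds $N_1$. Finally, a vertex with no private vertex could be deleted, so $N_0=0$. ∎

Fix a dominating set $X$. A *move* is a pair $R\subseteq X$, $B\subseteq X^c$ such that $(X\setminus R)\cup B$ is dominating, that is, $B$ observes $U(R)$. Its *cost* is $|B|-|R|$.

The *graph* of a move is a bipartite multigraph on $R\cup B$. Each $i\in U(R)$ is an edge, joining its smallest observer in $R$ to its smallest observer in $B$. Each component $(R_1,B_1)$ is itself a move, because every $i\in U(R_1)$ is an edge with an end in $R_1$. By repeating this, every move splits into disjoint moves with connected graphs.

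A *pattern* is a nonempty $R\subseteq X$ with a partition of $U(R)$ into blocks, subject to two conditions. The multigraph on $R$ and the blocks, defined as above, must be connected, and $|U(R)|\le60\sigma N$. Write $r=|R|$, $n=|U(R)|$, and $s$ for the number of blocks. The pattern has cost $s-r$ and $f=n-r-s+1$ independent cycles. It is *realized* if every block of size at least two has a common observer in $X^c$.

Patterns are determined by the arcs leaving $X$. Being realized is an increasing event of the other arcs. Under $(*)$, each connected move with $R\ne\emptyset$ and $|R|,|B|\le\sigma N$ gives a realized pattern.

**Lemma 5.** *Fix $X$ and the arcs leaving it, satisfying (6), and let the other arcs have law $\mathbb P$. Put $\zeta=e^{-\varepsilon/10}$. For large $N$ and some $C=C(\varepsilon)$, the expected number of realized patterns with $n$ edges is at most*

*(a) $C\alpha^kN\zeta^n$ for cost at most $k$;*

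*(b) $C\zeta^n$ for cost at most $0$ and $f\ge1$;*

*(c) $C\alpha^{-2.05}N\zeta^n$ for cost exactly $0$.*

*These bounds hold even if a pattern is counted once for each choice of common observers for its blocks of size at least two.*

*Proof.* Let $r_j$ vertices of $R$ have degree $j$, and let $s_m$ blocks have size $m$. The degree of a vertex is at least its number of private vertices. So there are at most $\prod_jN_j^{r_j}/r_j!$ choices of $R$, and then $n!/\prod_m(m!^{s_m}s_m!)$ partitions.

A block of size $m\ge2$ has on average at most $N(\alpha/N)^m(1+m/\alpha)$ common observers in $X^c$. Different blocks are independent. Put
$$w_j=\alpha^2N_j/N,\qquad c_1=1/\alpha,\qquad c_m=(1+m/\alpha)/m!\quad(m\ge2).$$
The expected count is at most
$$n!\,N^{r+s-n}\alpha^{n-2r}\prod_j\frac{w_j^{r_j}}{r_j!}\prod_m\frac{c_m^{s_m}}{s_m!}.$$
Let $t_2=\frac12$ and $t_j=2^{-j}\varepsilon/20$ for $j\ne2$. Use $n!\le3\sqrt n(n/e)^n$ and $1/r_j!\le e^{nt_j}(nt_j)^{-r_j}$, and likewise for $s_m$. The bound becomes
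$$3\sqrt n\,e^{\varepsilon n/10}\Big(\frac{\alpha n}N\Big)^{f-1}\alpha^{s-r}\prod_j\Big(\frac{w_j}{t_j}\Big)^{r_j}\prod_m\Big(\frac{c_m}{t_m}\Big)^{s_m}.$$

Put $\xi=\alpha^{-0.05}$, so that $\alpha n/N\le\xi^2$. If $f\ge1$, then $(\alpha n/N)^{f-1}\le\xi^{2(f-1)}$. If $f=0$, the same holds with an extra factor $\alpha^{-1.1}N$. We distribute the power of $\xi$ using
$$2(f-1)=\sum_j(j-2)r_j+\sum_m(m-2)s_m.$$
A vertex of degree 2 then contributes $2w_2\le e^{-\varepsilon/2}$, and a block of size 2 contributes $1+2/\alpha$. By (6) and the trivial bound $w_j\le\alpha^2$, any other vertex or block of degree $j$ contributes at most $(20/\varepsilon)(2\alpha^{-0.01})^j$. The product of all these contributions is at most $e^{-\varepsilon n/4+n/\alpha}$.

There are $e^{O(\sqrt n)}$ choices of the numbers $r_j,s_m$. This proves (a) and (b). A tree of cost 0 has $n=2s-1$, so it has a block of size 1. That block contributes $O_\varepsilon(\alpha^{-0.95})$, which gives (c). ∎

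**Proposition 2.** *We have $M=O(1)$. Hence whp $\ln\Xi_b=\ln Y+o(N)$ for all $1\le b\le\alpha^{-4/3}N$.*

*Proof.* Condition on $X$ and on arcs leaving $X$ that satisfy (6). A pattern with $f\ge1$ has a block of size at least two, so it is realized with probability at most $\frac12$. Let $\mathcal G$ be the event that no pattern with $f\ge1$ and cost at most 0 is realized. By Harris' inequality and Lemma 5(b),
$$\mathbb P(\mathcal G)\ge\exp\Big(-2C\sum_n\zeta^n\Big)=:c_0>0.$$
Since $\mathcal G$ is decreasing, (ii) gives the same conditional bound under $\nu$. By Lemmas 2 and 4, the pairs satisfying $\mathcal G$ and $(*)$ have $\nu$-mass at least $c_0M/2$.

We claim that for such a pair, $X$ precedes every other dominating set within distance $\sigma N$. Suppose not. Our order is given by additive vertex weights, so some connected move leads to an earlier set. Its cost is at most 0, so by $\mathcal G$ its graph is a tree.

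We carry out this move in steps. Consider the forest of vertices not yet switched. It has at least as many vertices in $R$ as in $B$, so some $v\in R$ has degree at most one in it. Add the neighbour of $v$. If $v$ has no neighbour, add any remaining vertex of $B$, if one is left. Then delete $v$, and repeat.

All neighbours of $v$ have been added by the time $v$ is deleted. So every intermediate set is dominating, and its size is at most $|X|+1$. This contradicts the fact that $X$ is a leader, and proves the claim.

For each $D$, the sets described in the claim form a separated family, so their total weight is at most $Y$. Hence $c_0M/2\le1$. The last assertion follows from Markov's inequality and (5). ∎

We can now prove the basic postulate of the cavity method: inside one valley, the costs of distant demands add. For $S\subseteq[N]$, let $E(\mathcal V,S)$ be the least size of a dominating set containing $S$ within distance $3\sigma N$ of the centre.

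**Lemma 6.** *Draw $D$ and then $\mathcal V\sim\mu$. Whp the following hold.*

*(a) $|A(\mathcal V)\setminus X(\mathcal V)|\le\alpha^{-1.04}N$.*

*(b) Suppose that at least $N/(2\ln N)$ vertices are exempt. Draw a fixed number of vertices independently, each uniformly from $[N]$ or from the exempt set. Then every subset $S$ of them satisfies*
$$E(\mathcal V,S)=E(\mathcal V)+|S\setminus A(\mathcal V)|.$$

*Proof.* Write $X=X(\mathcal V)$ and $A=A(\mathcal V)$. On regular digraphs the law of $(D,X)$ is at most $(1+o(1))\nu$, and $M=O(1)$. So (6) and $(*)$ hold whp. Also, whp all degrees are at most $\ln N$. By (ii), an increasing event of the arcs leaving $X^c$ has probability $o(1)$ whenever its conditional $\mathbb P$-probability is $o(1)$.

Put $L=\sqrt{\ln N}$, and let $k$ be the number of vertices drawn. By Lemma 5(a), whp the realized patterns with cost at most $k$ and more than $L$ edges have at most $N\zeta^{L/2}$ edges altogether. Call the observers of these edges *bad*. There are $o(N/\ln N)$ bad vertices.

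(a) Every move of size at most $\sigma N$ has nonnegative cost. So each vertex of $A\setminus X$ lies in a connected move of cost 0. Let $F$ be the number of vertices in $X^c$ that observe an edge of a realized pattern with cost 0 and at most $L$ edges. Then $|A\setminus X|\le F+o(N)$, and $F$ is increasing.

Given the arcs that realize a pattern, each edge has on average at most $\alpha+2$ observers in $X^c$. By Lemma 5(c), the conditional $\mathbb P$-mean of $F$ is $O_\varepsilon(\alpha^{-1.05}N)$.

Except with conditional probability $o(N^{-3})$, all degrees are at most $\ln^2N$. Resampling one predecessor set then changes $F$ by at most $(\ln N)^{O(L)}=N^{o(1)}$. The Efron–Stein inequality gives variance $N^{1+o(1)}$, and (a) follows.

(b) Whp the drawn vertices are not bad, and their pairwise distances in the underlying graph exceed $10L$.

Take a set attaining $E(\mathcal V,S)\le E(\mathcal V)+k$. By isolation of the centre, it is within $\sigma N$ of $X$. Split the corresponding move into connected moves, whose costs lie in $[0,k]$. A piece containing a vertex $w\in S\setminus A$ has cost at least 1 and at most $L$ edges. It therefore contains no other vertex of $S$. This proves the lower bound.

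Conversely, each $w\in(S\cap A)\setminus X$ lies in a connected move of cost 0 with at most $L$ edges. These moves are far apart, so they can be performed together, and they do not touch $S\cap X$. Adding $S\setminus A$ gives the upper bound. ∎

## 3 One Step Replica Symmetry Breaking Theory

### 3.1 The survey propagation equation

In this subsection $y\in I$. Call a quantity *negligible* if it is $\exp(-\alpha^{\Omega(1)})$. Multiplying by $e^{O(y)}$ preserves this property.

For admissible $\pi$, put $\Lambda=\alpha\mathbb Eu=\alpha(1-\mathbb Eq)e^{-\alpha\mathbb Ep}=\lambda+o_\alpha(1)$. Let $\mathcal B(\pi)$ be the event that some product $\Pi$ used in (1) exceeds $2z$, or that $|\ln W+\Lambda|>\alpha^{-1/4}$. The lower tail bound for sums of nonnegative terms gives
$$\mathbb P\Big(\sum_jp_j\le\alpha\mathbb Ep-\tfrac12\Big)\le\exp\Big(-\frac1{8\alpha\mathbb Ep^2}\Big).$$
Together with Bernstein's inequality for $\sum_k\min\{u_k,2z\}$, this shows that $\mathbb P(\mathcal B(\pi))$ is negligible. It stays negligible if one input $p$ or $q$ of arbitrary value is inserted, possibly inside one extra factor $1-u_k$. Outside $\mathcal B(\pi)$,
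$$W=(1+o_\alpha(1))e^{-\lambda},\qquad \hat p,\ \hat q=\rho\,e^{\Lambda-\lambda}\big(1+O(\alpha^{-1/4})\big). \tag{7}$$

**Lemma 7.** *Couple admissible pairs $\pi,\pi',\pi''$ in any way, and use the same Poisson counts in (1). Put*
$$\delta=\mathbb E(p-p'),\qquad\Delta^2=\mathbb E(p-p')^2+\mathbb E(q-q')^2,\qquad K=\alpha\rho\lambda.$$
*Then $\mathbb E[(\hat p-\hat p')^2;\mathcal B(\pi'')]$ is at most a negligible multiple of $\Delta^2$, and*
$$\|\hat p-\hat p'+K\delta\|_2\le o_\alpha(1)K|\delta|+\alpha^{-1/2}\Delta. \tag{8}$$
*Both statements also hold for $\hat q-\hat q'$.*

*Proof.* Since $|T'|\le e^y$, the difference $|\hat p-\hat p'|$ is at most $e^y$ times the sum of the absolute differences of all inputs. Apply Cauchy–Schwarz to this sum, and then the Mecke formula, which inserts one extra input. The number of inputs has moments polynomial in $\alpha$, so the first statement follows.

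The Poisson product formula gives the identity
$$\mathbb E(\Pi-\Pi')^2=(m-m')^2+2mm'\big(1-e^{-\alpha\mathbb E(p-p')^2/2}\big),\qquad m^2=e^{\alpha\mathbb E(p^2-2p)}.$$
Here $m,m'=(1+o_\alpha(1))z$ and $|\mathbb E(p^2-p'^2)|\le2\alpha^{-1/2}\Delta$. So $\mathbb E(\Pi-\Pi')^2$ and $\mathbb E(u-u')^2$ are both $\tilde O(\delta^2+\Delta^2/\alpha)$.

The same identity holds for $\bar W=e^\Lambda W$, with $u$ in place of $p$ and $m^2=e^{\alpha\mathbb Eu^2}$. It gives
$$\mathbb E(\bar W-\bar W')^2=\tilde O(\alpha\delta^2+\Delta^2).$$
Also $\Lambda-\Lambda'=-(1+o_\alpha(1))\alpha\lambda\delta+O(\lambda\Delta)$.

Finally, $dT/d\ln w=-T(1-T)/(1-w)$. Outside $\mathcal B(\pi)\cup\mathcal B(\pi')$ this derivative is $-(1+o_\alpha(1))\rho$, so
$$\hat p-\hat p'=-(1+o_\alpha(1))K\delta+\rho\,O\big(\lambda\Delta+|\bar W-\bar W'|+|\Pi-\Pi'|\big).$$
With the first statement, this proves (8). The proof for $\hat q$ is the same. ∎

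*Proof of Proposition 1.* **Existence.** By (7),
$$\mathbb E\hat p-\rho=-(1+o_\alpha(1))K(\mathbb Ep-\rho)+\tilde O(\alpha^{-5/4}),\qquad\mathbb E\hat p^2=\tilde O(\alpha^{-2}),\qquad\mathbb E\hat q\le2\rho.$$
So the continuous map $\pi\mapsto(1-\frac1{2K})\pi+\frac1{2K}\hat\pi$ preserves the compact convex set of admissible pairs. The Schauder–Tychonoff theorem gives a fixed point. Every admissible solution has $\mathbb Ep=\rho+\tilde O(\alpha^{-5/4})$. This gives the estimate for $\mathcal E$. It also shows that the solution is admissible for all nearby values of $y$.

**Uniqueness.** Take admissible solutions at equal or nearby values $y,y'$, and couple them so as to minimize $\Delta$. Since $|\partial_yT|\le1$, inequality (8) holds with $|y-y'|$ added on the right. As $\mathbb E(\hat p-\hat p')=\delta$, it gives
$$K|\delta|\le2(\alpha^{-1/2}\Delta+|y-y'|).$$
The outputs form another coupling, so $\Delta\le8(\alpha^{-1/2}\Delta+|y-y'|)$. Hence $\Delta=O(|y-y'|)$.

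**Derivative.** Regard (2) as a functional of two separate laws, those of $p$ and $u$. The identities
$$e^{-y}+\theta w(1-s)=(e^{-y}+\theta w)\big(1-\theta s(1-T(w))\big),$$
$$e^{-y}+\theta\big(1-(1-s)\Pi\big)W=(e^{-y}+\theta W)\big(1-\theta(1-\hat q)\Pi(1-s)\big)$$
show that at a solution both first variations are constant functions of $s\in[0,1]$. Their derivatives in $s$ depend continuously on the laws, uniformly in $s$. The laws at $y'$ are within Wasserstein distance $O_\alpha(|y-y'|)$ of those at $y$. So changing the laws contributes $o(|y-y'|)$, and $\Phi'$ equals the explicit $y$-derivative of (2), which is $-\mathcal E$. ∎

The following expansion is needed for Theorem 2.

**Lemma 8.** *For $y\in I$, $\ \Phi(y)=\psi^*+O(\lambda e^{-y})+\tilde O(\alpha^{-3})$.*

*Proof.* Put $a=\mathbb Ep$ and $z_a=\mathbb E\Pi=e^{-\alpha a}$. We may truncate $\Pi$, $u$ and $p$ at $\tilde O(1/\alpha)$, at negligible cost. The Poisson product formula gives $\operatorname{Var}\Pi=\tilde O(\alpha^{-3})$ and $\operatorname{Var}\bar W=\tilde O(\alpha^{-1})$. Hence $p$, $q$ and $u$ have variance $\tilde O(\alpha^{-3})$, and $\mathbb Eq=a+\tilde O(\alpha^{-2})$. It follows that
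$$\Lambda_1:=\alpha\,\mathbb E\frac u{1-u}=\frac{\alpha(1-a)z_a}{1-z_a}+\tilde O(\alpha^{-2}).$$

In (2) substitute
$$e^{-y}+\theta w=\frac{w}{1-T(w)},\qquad 1-\theta u(1-p)=(1-u)\Big(1+\frac{u(e^{-y}+\theta p)}{1-u}\Big).$$
The terms $\mathbb E\ln W$ and $\alpha\mathbb E\ln(1-u)$ cancel. Up to the error in the statement,
$$\Phi=\ln(1-z_a)-\ln(1-a)-a\Lambda_1=\psi(a)-a\psi'(a).$$

Next take expectations in $\hat p/(1-\hat p)+e^{-y}=e^{-y}/((1-\Pi)W)$. This gives
$$\frac a{1-a}+e^{-y}=\frac{e^{\Lambda_1-y}}{1-z_a}+\tilde O(\alpha^{-3}).$$
Taking logarithms shows that $a\psi'(a)=O(e^{-y})+\tilde O(\alpha^{-3})$. By concavity and (4), $0\le\psi^*-\psi(a)\le a|\psi'(a)|$. ∎

### 3.2 The cavity derivation

We now prove Theorem 1. Let $D_N$ be the digraph in which each vertex is exempt independently with probability $1/\ln N$. Arcs into exempt vertices are discarded. These vertices form a reservoir of cavities, as in [17]. The digraph $D_N$ is regular with probability $1-o(1/N)$.

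**Step 1: adding a vertex.** Add a vertex $v$ to $D_N$. Choose $\mathrm{Po}(\alpha)$ uniform exempt vertices and restore their constraints, giving each the predecessor $v$ and $\mathrm{Po}(\alpha)$ uniform further predecessors. Give $v$ its own constraint, with $\mathrm{Po}(\alpha)$ uniform predecessors.

The result is within $o(1)$ in total variation of $D_{N+1}$ with a uniform marked vertex. Indeed, reversing the construction changes the exemption probability and the mean in-degree by $O(1/N)$, which changes the law by $o(1)$. If $v$ is left exempt, we get $D_{N+1}$ with a uniform marked exempt vertex.

Such a modification changes all weights by bounded factors once the number of new constraints is fixed. By Lemma 3, the old and new valleys correspond, apart from mass $o(1)$.

Call a new constraint *violated* in $\mathcal V$ if none of its old vertices lies in $A(\mathcal V)$. To satisfy constraints without $v$ is to demand one old vertex from each. So Lemma 6(b) gives the following, outside expected mass $o(1)$.

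- The energy rises by 1 if some new constraint containing $v$ is violated, and by 0 otherwise.
- The vertex $v$ belongs to the new set $A$ exactly in the first case.
- Further randomly drawn vertices keep their membership in $A$.

The same reasoning applies if we restore random constraints that do not contain $v$. Each violated one raises the energy by 1.

**Step 2: admissibility.** By Lemmas 1, 3 and 6(a), two independent valleys satisfy whp
$$\big||A|/N-\rho\big|\le\alpha^{-1.03},\qquad|A\cap A'|/N\le\alpha^{-1.03}. \tag{9}$$

Let $\phi$ be the fraction of exempt vertices that lie in $A$, and put $g=(\phi-3\rho)_+$. Restore the constraint of one uniform exempt vertex $i$. Up to $o(1)$ in total variation, this gives $D_N$ with a uniform marked vertex. Valleys with $i\in A$ keep their energy and keep $i$ in $A$. No other valley gains weight, and $\phi$ changes by $o(1)$. Therefore
$$\mathbb E\mu(g\phi)\le\mathbb E\mu(g|A|/N)+o(1)\le2\rho\,\mathbb E\mu(g)+o(1).$$
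Since $g\phi\ge3\rho g$, we conclude that
$$\mathbb E\mu\big((\phi-3\rho)_+\big)\to0. \tag{10}$$

**Step 3: decorrelation.** We show that under $\mu$ the indicators $x_i=\mathbf 1\{i\in A\}$ at randomly drawn vertices are asymptotically independent.

We first use pinning [16]. Choose $k$ uniformly from $\{1,\dots,k_0\}$. Draw $k$ pairs, each consisting of a uniform vertex and a uniform exempt vertex. The values of $x$ on these pairs divide the valleys into cells $\omega$.

Let $h_k$ be the mean conditional entropy of one more pair. It is nonincreasing and at most $\ln4$. The mean relative entropy between the conditional law of $m$ more pairs and the product of their conditional laws is $\sum_{t<m}(h_k-h_{k+t})$. Its average over $k$ is at most $m^2\ln4/k_0$. By Pinsker's inequality, fresh vertices are nearly independent given the cell. Below, $\approx$ and $\lesssim$ allow errors that vanish as $N\to\infty$ and then $k_0\to\infty$.

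Let $\pi(\omega)$ be the pair of laws of $\mu(x_i=1\mid\omega)$ for uniform $i$ and for uniform exempt $i$. Using the same $i$ couples these pairs across cells. There are at most $4^{k_0}$ cells. So by (9) and (10), $\pi(\omega)$ is admissible outside expected mass $o(1)$.

For two independent cells $\omega,\omega'$, define $\delta$ and $\Delta$ as in Lemma 7. Put $\mathsf d_N=\mathbb E\delta^2$ and $\mathsf D_N=\mathbb E\Delta^2$.

Now add the vertex $v$. By Step 1 and conditional independence, the mass of the cell $\omega$ is multiplied by approximately
$$t(\omega)=\frac{e^{-y}+\theta w(\omega)}{\sum_{\omega''}\mu(\omega'')\big(e^{-y}+\theta w(\omega'')\big)},\qquad w=(1-\Pi)W.$$
The conditional marginal of $v$ is approximately $\hat p(\omega)$, and those of fresh vertices are approximately unchanged. For exempt $v$ the same holds with $w=W$ and $\hat q$. By symmetry among the vertices,
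$$\mathsf d_{N+1}\approx\mathbb E\big[tt'\delta(\hat p-\hat p')\big],\qquad \mathsf D_{N+1}\approx\mathbb E\big[tt'(\hat p-\hat p')^2\big]+\mathbb E\big[tt'(\hat q-\hat q')^2\big].$$

By (7) and $t\le e^y$, ignoring the cells that are not admissible,
$$|tt'-1|\le o_\alpha(1)+e^{O(y)}\Big(\mathbf 1_{\mathcal B(\pi(\omega))}+\mathbf 1_{\mathcal B(\pi(\omega'))}+\sum_{\omega''}\mu(\omega'')\mathbf 1_{\mathcal B(\pi(\omega''))}\Big).$$
The first statement of Lemma 7 therefore extends (8) to $tt'(\hat p-\hat p')$, with $3\alpha^{-1/2}$ in place of $\alpha^{-1/2}$. The same holds for $\hat q$. Hence
$$0\le\mathsf d_{N+1}\lesssim-\tfrac12K\mathsf d_N+3\alpha^{-1/2}\sqrt{\mathsf d_N\mathsf D_N},$$
so $K^2\mathsf d_N\lesssim36\,\mathsf D_N/\alpha$. For an absolute constant $C$ it follows that
$$\mathsf D_{N+1}\lesssim C\big(K^2\mathsf d_N+\mathsf D_N/\alpha\big)\lesssim\tfrac12\mathsf D_N.$$
Thus $\mathsf D_N\approx0$, which says that the conditional marginals do not depend on the cell. So fresh vertices are asymptotically independent under $\mu$ itself.

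**Step 4: the marginals solve the SP equation.** Let $\pi_N$ be the pair of empirical laws of $\mu(x_i=1)$, over all vertices and over exempt vertices. It is admissible whp. By Steps 1 and 3, adding $v$ changes $\pi_N$ by $o(1)$, and the marginal of $v$ asymptotically has the law given by $\hat\pi_N$.

Write $\pi(g)$ for the integral of a continuous function $g$ against either component of $\pi$. For any continuous functional $F$, symmetry among the vertices gives
$$\mathbb E\big[F(\pi_N)\big(\pi_N(g)-\hat\pi_N(g)\big)\big]\to0.$$
Take $F(\pi)=\pi(g)-\hat\pi(g)$. Then every limit law of $\pi_N$ is supported on admissible solutions. By Proposition 1, $\pi_N$ converges in probability to the unique one.

**Step 5: the free energy.** We compute increments, following Aizenman, Sims and Starr [15]. Couple $D_N$ and $D_{N+1}$, with $v=N+1$. Each non-exempt $i\le N$ gets $\mathrm{Po}(\alpha N/(N+1))$ predecessors common to both digraphs. It also gets two independent $\mathrm{Po}(\alpha/(N+1))$ numbers of extra predecessors:

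- copies of $v$, present only in $D_{N+1}$ (first kind);
- uniform vertices of $[N]$, present only in $D_N$ (second kind).

The two exemption probabilities disagree at $o(1)$ vertices in expectation.

Let $D^-$ be obtained by deleting $v$ and exempting all vertices with an extra predecessor. Its law is within $o(1)$ of that of $D_N$. Given $D^-$, the vertices of each kind are asymptotically $\mathrm{Po}(\alpha)$ uniform exempt vertices.

By Steps 1, 3 and 4, the changes of $\ln Y$ from $D^-$ to $D_{N+1}$ and from $D^-$ to $D_N$ converge in law. The limits have means
$$\mathbb E\ln\big(e^{-y}+\theta(1-\Pi)W\big)+\alpha\mathbb E\ln(1-\theta u)$$
and
$$\alpha\mathbb E\ln(1-\theta u)+\alpha\mathbb E\ln\big(1-\theta u(1-p)\big),$$
respectively. Their difference is $\Phi(y)$.

Suppose that $D_N$ and $D_{N+1}$ are regular and differ in $k\le\sqrt N$ constraints. By Lemma 3 their values of $\ln Y$ differ by at most $y(k+2)$. The remaining event has probability $o(1/N)$, and $|\ln Y|=O(N)$ always. So the increments are uniformly integrable, and
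$$\mathbb E\ln Y(D_{N+1})-\mathbb E\ln Y(D_N)\to\Phi(y).$$

Restoring all exempt constraints changes $\mathbb E\ln Y$ by $O(N/\ln N)$. With McDiarmid's inequality, $N^{-1}\ln Y(D)\to\Phi(y)$ in probability. Proposition 2 gives the first assertion of Theorem 1.

For the second assertion, apply the first with $\varepsilon/2$ at $y\pm s$, for small $s>0$. The states with energy above $(\mathcal E(y)+t)N$ have total weight at most
$$e^{-s(\mathcal E(y)+t)N}\,\Xi_b(y-s).$$
Since $\Phi'=-\mathcal E$, this is exponentially smaller than $\Xi_b(y)$. The states with energy below $(\mathcal E(y)-t)N$ are treated in the same way. So the states counted by $\mathcal N_b(y,t)$ carry almost all the weight, and each has weight $e^{-yN(\mathcal E(y)\pm t)}$. This proves Theorem 1. ∎

### 3.3 Beyond the Gardner point

When $\kappa>1$, the vertices with two private vertices can be exchanged along long cycles. This merges exponentially many sets into one state of depth 2.

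The next lemma counts such cycles. Its threshold is that of the planted matching problem, and the two-round construction follows the idea of Ding, Wu, Xu and Yang [18]. The depth-first search is that of Krivelevich and Sudakov [19].

**Lemma 9.** *Let $0<\gamma\le1$. Superpose a fixed perfect matching on $2m$ points and the random graph $G(2m,(1+\gamma)/2m)$. Let $Q$ be the number of families of vertex-disjoint alternating cycles, including the empty family. Then $\mathbb E[1/Q]\le e^{-cm}$ for some $c=c(\gamma)>0$ and all large $m$.*

*Proof.* The random graph contains the union of independent random graphs $G_1,G_2$ with edge probabilities $(1+\gamma/2)/2m$ and $\gamma/4m$.

Search $G_1$ with a stack of matching edges, each oriented from an entrance to an exit. Query the exit of the top edge against the points of unvisited matching edges. On a success, push the new edge, with the point that was hit as its entrance. When no query remains, pop the top edge. When the stack is empty, push any unvisited edge. The stack is always an alternating path, and no pair is queried twice.

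Put $\beta=\gamma/20$. Suppose that the stack stays smaller than $\gamma\beta m/10$ during the first $2\beta m^2$ queries. Every popped exit has been queried against every unvisited point. So fewer than $(1+\gamma/5)\beta m$ edges are popped in this time, because
$$2(1+\gamma/5)\beta(1-2\beta)m^2>2\beta m^2.$$
But with probability $1-e^{-\Omega(m)}$ these queries have at least $(1+\gamma/3)\beta m$ successes. This exceeds the number of popped and stacked edges together. So with that probability there is an alternating path with at least $\gamma\beta m/10$ matching edges.

Cut the path into $n=\lfloor\gamma\beta m/20k\rfloor$ segments of $2k$ matching edges. Draw an arc from one segment to another if $G_2$ joins an exit in the second half of the first to an entrance in the first half of the second. These arcs are independent, with probability $p'\sim k^2\gamma/4m$. Choose the constant $k$ so that $np'\ge e^2$.

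Distinct families of disjoint directed cycles give distinct families of disjoint alternating cycles. So $Q\ge Q'$, where $Q'$ is the permanent of the arc matrix with ones put on the diagonal.

Let $\mathsf M$ be an $n\times n$ matrix of independent Bernoulli$(p')$ entries. Summing over the permutations it contains, and using symmetry, gives
$$1\ge\mathbb P(\operatorname{per}\mathsf M>0)=n!\,p'^{\,n}\,\mathbb E[1/Q'].$$
Hence $\mathbb E[1/Q']\le(e/np')^n\le e^{-n}$. ∎

*Proof of Theorem 2.* There are no exempt vertices now. For dominating $X$, let $Q(X)$ be the number of sets of size $|X|$ reachable from $X$ through dominating sets of size at most $|X|+2$. For $b\ge2$,
$$\Xi_b\le\Xi_2\le\sum_{X\text{ dominating}}\frac{e^{-y|X|}}{Q(X)}. \tag{11}$$

Put $m_0=N\lambda^2e^{-y}/2=\kappa N/2\alpha^2$ and $\gamma=\varepsilon/20$. Note that $m_0/N=\tilde O(\alpha^{-3/2})$. Fix a central $X$ and condition on its being dominating. Each event asserted below fails with probability at most $e^{-c'm_0}$, where $c'>0$ depends only on $\varepsilon$.

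Each vertex is private to at most one member of $X$, independently of the others. So the numbers of private vertices of the members of $X$ are negatively associated, and Chernoff bounds apply to $N_1$ and $N_2$ [20]. Their means are $O(m_0/\lambda)$ and $(1+o_\alpha(1))m_0$. Hence we can choose a set $R\subseteq X$ of $\lceil(1-2\gamma)m_0\rceil$ vertices, each with exactly two private vertices.

Condition on which vertices are private to which members of $X$. The other vertices belong to $U(R)$ independently, and the expected number that do is $O(\lambda\alpha m_0^2/N)=o_\alpha(1)m_0$. So at most $\gamma m_0$ do. Delete one observer of each from $R$, and trim $R$ to size $m=\lfloor(1-3\gamma)m_0\rfloor$. Now $U(R)$ consists exactly of $2m$ private vertices, and $R$ pairs them into a perfect matching.

The arcs leaving $X^c$ have not yet been examined. A vertex of $X^c$ with exactly two successors in $U(R)$ defines a uniform pair of points. The number of such vertices is binomial. By (3), its mean is
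$$(1+o_\alpha(1))\frac{2\alpha^2m^2}N=(1+o_\alpha(1))(1-3\gamma)\kappa m\ge(1+\varepsilon/2)m.$$
So these pairs can be coupled to contain $G(2m,(1+\varepsilon/4)/2m)$.

An alternating cycle is a cyclic sequence $v_1,w_1,\dots,v_k,w_k$ with $v_t\in R$ and $w_t\in X^c$. Here $w_t$ observes one private vertex of $v_t$ and one of $v_{t+1}$, and both private vertices of each $v_t$ are observed in this way. Add $w_k$. For $t=1,\dots,k-1$, add $w_t$ and delete $v_t$. Finally delete $v_k$. All these sets are dominating and have size at most $|X|+2$.

Disjoint cycles can be exchanged one after another, and distinct families give distinct sets. By Lemma 9, for some $c''=c''(\varepsilon)\in(0,1)$,
$$\mathbb E\big[1/Q(X)\mid X\text{ dominating}\big]\le e^{-c''m_0}.$$

Non-central sets are covered by (4), since $\eta$ is much larger than $m_0/N$. So (11) gives
$$N^{-1}\ln\mathbb E\,\Xi_2\le\psi^*-\tfrac12c''\lambda^2e^{-y}+o(1).$$
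We have $\lambda\ge\ell/2$ and $\lambda^2e^{-y}\ge\alpha^{-2}$. So Lemma 8 gives $\psi^*-\Phi(y)=o_\alpha(1)\lambda^2e^{-y}$. Markov's inequality proves the bound on $\Xi_b$. The second bound follows from $\mathcal N_b(y,t)\le e^{yN(\mathcal E(y)+t)}\Xi_b(y)$. ∎

## 4 Discussion

At large connectivity, the complexity curve of [1] counts actual local minima throughout $y_G+\varepsilon\le y\le(1-\varepsilon)\ln^2\alpha$. In this range the choice of definition raised in [3] does not matter: every barrier height from 1 to $\alpha^{-4/3}N$ gives the same growth rate. For $\frac32\ln\alpha\le y\le y_G-\varepsilon$ the SP solution still exists, but it overcounts the states of depth at least 2. The change occurs at energy density $(\ln\alpha-\ln\ln\alpha+o_\alpha(1))/\alpha$.

Proposition 1 and Lemma 8 also give $\alpha\Sigma(y)=(1+o_\alpha(1))\ln^2\alpha-y$ on $I$. So on the admissible branch the zero of the complexity grows like $\ln^2\alpha$. The decrease of this zero seen in Table 1 of [1] does not continue on this branch at large connectivity.

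Several questions remain open. Our proofs give no explicit $\alpha_0$ and do not reach the connectivities simulated in [1]. They leave a window around $y_G$. They do not treat the last part of the curve, $y>(1-\varepsilon)\ln^2\alpha$, which contains the predicted ground state, or the convex branch at small $y$. For $y<y_G$ we have only an upper bound, and only for depth at least 2. It would be interesting to find the true complexity there, and to decide whether it depends on the depth.
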